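\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sq}{sq}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\uF}{\underline{\mathcal F}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\sg}{\mathsf g}

\title{The Replica-Symmetric Formula above the Nishimori Temperature:\\
Perceptron Learning and Generative Diffusion on a Hidden Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a non-linear hidden manifold, the onset and generalization times of a diffusion model driven by the empirical score are determined by the free energy of a non-convex inference problem that is not Bayes-optimal. They have so far been computed under a replica-symmetric (RS) ansatz. For the sign activation, this problem is the teacher--student perceptron at positive temperature, whose RS solution dates from the early 1990s. We prove that the RS formula is exact for every ratio of samples to dimension and every temperature at or above the Nishimori temperature. With noiseless labels this includes all positive temperatures. We also prove that the saddle point is unique, which determines the learning curve and rules out phase transitions. The main step is an inequality showing that a student who does not underestimate the label noise is stable at every overlap. For generative diffusion we obtain the exact onset and generalization times at every latent dimension, and compare them with the collapse time: $t_g<t_o/4\le t_c\le t_o$. Finally, we construct a bounded activation for which the RS formula is false even with noiseless labels, so some assumption on the activation is necessary.
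\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process \cite{sohl,song}. If the reverse process follows the score of the noised training set, it ends on a training point. With exponentially many points, this collapse can be studied through the Random Energy Model (REM) \cite{bbdm}. The same method applies to dense associative memories \cite{lm} and to kernel density estimation \cite{bm}.

Our starting point is the work of Achilli, Ambrogioni, Lucibello, M\'ezard and Ventura \cite{source} on data from the Hidden Manifold Model (HMM) \cite{goldt}. They identify an onset time $t_o$, when training points become traps, a collapse time $t_c$, when typical trajectories fall into them, and a generalization time $t_g$, when the test likelihood is maximal. The collapse time involves a Bayes-optimal problem and can be obtained from the rigorous theory of \cite{bkmmz}, as in \cite{gvm}. The other two times involve a mismatched problem: a noiseless point is examined with a noisy likelihood. For non-linear manifolds, Ref.~\cite{source} treats it in the RS approximation.

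For the sign activation this is a classical question. It asks for the free energy of a perceptron that learns a teacher's labels by Gibbs sampling, with the number of errors as energy. The RS theory is due to Gy\"orgyi and Tishby \cite{gt} and to Seung, Sompolinsky and Tishby \cite{sst}; see also \cite{oh,evdb}. The two standard routes to an RS formula do not apply. One needs Bayes optimality \cite{bkmmz}, and the other needs a log-concave Gibbs measure \cite{st,ccm}. Recent work gives bounds for non-convex single-layer networks \cite{ccgm} and an exact variational formula for the spherical random perceptron with a bounded continuous potential \cite{openai}. A variational formula does not by itself decide whether the optimum is replica symmetric. To our knowledge, the RS prediction for Gibbs learning has remained unproved. We prove it in the whole region above the Nishimori temperature, with no smallness assumption and no condition left to numerical verification.

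The paper proceeds as follows.
\begin{itemize}
\item Section \ref{sec:model} defines the data model and the learning problem.
\item Section \ref{sec:rs} states the main theorem and reduces it to four propositions.
\item Section \ref{sec:stab} proves the stability inequality, which is the central new step.
\item Sections \ref{sec:memo} and \ref{sec:gen} derive the consequences for memorization and generalization.
\item Section \ref{sec:other} shows that the RS formula fails on some other manifolds.
\end{itemize}
The remaining proofs are in the appendices.

\section{Modeling the Manifold and the Student}\label{sec:model}

Let $F\in\R^{N\times D}$ have independent standard Gaussian entries, and write $u(z)=Fz/\sqrt D$. Throughout, $D\to\infty$ with $N/D\to\kappa=1/\alpha_D\in(0,\infty)$. The vectors $z,z^0$ are standard Gaussian in $\R^D$. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function.

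\subsection{The Hidden Manifold}

An HMM data point is $\xi(z)=g(u(z))$, with $g$ acting coordinatewise. Call its law $p_0$. Given $P=\lfloor e^{\alpha N}\rfloor$ independent points $\xi^\mu$, the empirical score is $\nabla\log p_t^{emp}$, where
\[
p_t^{emp}(x)=\frac1{P(2\pi t)^{N/2}}\sum_{\mu\le P}e^{-\|x-\xi^\mu\|^2/2t}.
\]
The REM analysis of \cite{source} rests on
\[
\zeta_{t,R}=\lim\frac1N\,\E\log\E_z\exp\Big(-\frac1{2t}\|\xi(z^0)+\sqrt R\,\omega-\xi(z)\|^2\Big),\qquad\omega\sim\mathcal N(0,I_N).
\]
The case $R=t$ gives $t_c$, the case $R=0$ gives $t_o$ and $t_g$, and intermediate values enter the equation for the radius of a trap. After eliminating the conjugate parameters, and with the usual order of extremization, the RS prediction is
\begin{align}
\zeta^{RS}_{t,R}&=\sup_{m^2<q_d}\ \inf_{m^2\le q<q_d}\Big\{G_E+\frac{\alpha_D}2\Big(1-q_d+\frac{q-m^2}{q_d-q}+\log(q_d-q)\Big)\Big\},\label{eq:zrs}\\
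G_E&=\E\log\E_u\exp\Big(-\frac1{2t}\big(g(u^0)+\sqrt R\,\omega-g(mu^0+\sqrt{q-m^2}\,G+\sqrt{q_d-q}\,u)\big)^2\Big),\nonumber
\end{align}
where $u^0,\omega,G,u$ are independent standard Gaussian scalars.

\subsection{Gibbs Learning}

Give each row of $F$ an independent copy $(\theta_i,\theta_{0,i})$ of a pair $(\theta,\theta_0)\in[0,1]^2$, called its mark. The label $y_i\in\{\pm1\}$ equals $\sgn u_i(z^0)$ with probability $(1+\theta_{0,i})/2$, independently for each row. The student behaves as if this probability were $(1+\theta_i)/2$. It samples from the Gibbs measure with partition function
\[
Z=\E_z\prod_{i\le N}\big(1+\theta_i\,y_i\sgn u_i(z)\big).
\]
Only the direction of $z$ matters, so the prior may equally be taken uniform on the sphere.

The Nishimori line is $\theta=\theta_0$. We say that the student is \emph{at or above the Nishimori temperature} if $\theta\le\theta_0$. In the classical model each error has weight $e^{-\beta}$ and labels are flipped with probability $\eta$. Then $\theta=\tanh(\beta/2)$ and $\theta_0=1-2\eta$, and the condition is $\beta\le\log((1-\eta)/\eta)$. It always holds when $\eta=0$.

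\section{The Replica-Symmetric Formula}\label{sec:rs}

Set $\sigma=2\Phi-1$ and $K(x)=1+\theta\sigma(x)$. Given the mark, let $U$ have density $\varphi(u)(1+\theta_0\sgn u)$, and let $G$ be an independent standard Gaussian. For $m^2\le q<1$ define
\[
\cF(m,q)=\kappa\,\E\log K\Big(\frac{mU+\sqrt{q-m^2}\,G}{\sqrt{1-q}}\Big)+\frac{q-m^2}{2(1-q)}+\frac12\log(1-q),\qquad \uF(m)=\min_q\cF(m,q).
\]
The first term is bounded when $\theta$ stays away from $1$. In that case $\uF$ is continuous on $(-1,1)$ and tends to $-\infty$ at $\pm1$.

\begin{theorem}\label{thm:main}
Suppose that $\theta\le\theta_0$ almost surely, and that $\theta$ is bounded away from $1$ and is not almost surely zero. Then the following hold for every $\kappa>0$.
\begin{enumerate}
\item $\cF$ has exactly one stationary point $(m_*,q_*)$ with $m>0$ and $m^2<q<1$.
\item In probability and in mean,
\[
\frac1D\log Z\longrightarrow\cF(m_*,q_*)=\max_m\min_q\cF(m,q).
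\]
\item The cosine of the angle between a Gibbs student and the teacher converges in probability to $m_*$. Hence they disagree on a fresh input with limiting probability $\arccos(m_*)/\pi$.
\item For non-random marks, $m_*$, $q_*$ and the free energy are real-analytic in $(\kappa,\theta,\theta_0)$.
\end{enumerate}
\end{theorem}

The proof follows the cavity field of one row as the student is gradually localized. The function $\psi(q,h)=\log K(h/\sqrt{1-q})$ solves
\begin{equation}\label{eq:pde}
\partial_q\psi+\tfrac12(\psi''+\psi'^2)=0,
\end{equation}
where primes denote derivatives in $h$. With $\mathsf B$ a Brownian motion, define for $q_*\le q<1$
\begin{equation}\label{eq:sde}
h_{q_*}=m_*U+\sqrt{q_*-m_*^2}\,G,\qquad dh_q=\psi'(q,h_q)\,dq+d\mathsf B_q,
\end{equation}
\[
A(q)=\kappa(1-q)^2\,\E\,\psi''(q,h_q)^2,\qquad B(q)=-\kappa(1-q)\,\E\,\psi''(q,h_q).
\]
The inequality $A(q_*)<1$ is the de Almeida--Thouless condition \cite{at}. It is only a local test, and we need it at every larger overlap too. The next four statements assume the hypotheses of Theorem \ref{thm:main}.

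\begin{proposition}[Saddle point]\label{prop:saddle}
The stationary point in Theorem \ref{thm:main} exists, is unique and is non-degenerate. It satisfies $m_*\ge q_*$ and $B(q_*)=q_*$. Moreover, $\uF(m)<\cF(m_*,q_*)$ for every $m\ne m_*$.
\end{proposition}

\begin{proposition}[Stability]\label{prop:stab}
$A(q)<1$ for every $q\in[q_*,1)$.
\end{proposition}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $Z_I$ be the contribution to $Z$ of the students whose cosine with the teacher lies in a closed set $I$ that meets $(-1,1)$. For each $\epsilon>0$, with probability tending to one, $D^{-1}\log Z_I\le\sup_I\uF+\epsilon$.
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
$\liminf D^{-1}\E\log Z\ge\cF(m_*,q_*)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $z^0$ by rotational invariance. Changing one row with its mark and label changes $\log Z$ by a bounded amount, so $D^{-1}\log Z$ concentrates around its mean. It is also bounded. Propositions \ref{prop:saddle}, \ref{prop:upper} and \ref{prop:lower} now give parts 1 and 2. Taking $I=\{m:|m-m_*|\ge\epsilon\}$ gives part 3. Part 4 follows from non-degeneracy and the analytic implicit function theorem.
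\end{proof}

Propositions \ref{prop:saddle} and \ref{prop:stab} are where $\theta\le\theta_0$ is used. They are proved in Appendix \ref{app:saddle} and Section \ref{sec:stab}. The two bounds adapt known methods. Appendix \ref{app:upper} uses Mourrat's contact-point argument \cite{mourrat} with Panchenko's ultrametricity theorem \cite{panchenko}. Appendix \ref{app:lower} uses Bolthausen's iteration \cite{bolt}, followed by incremental message passing \cite{montanari,es} with injected noise, in the spirit of \cite{ems}. The injected noise has variance proportional to $1-A(q)$, which is why Proposition \ref{prop:stab} is needed.

\section{Stability at Every Overlap}\label{sec:stab}

\subsection{The Cavity Functions}

Write
\[
\ell=K'/K,\qquad M(x)=x+\ell(x),\qquad J=K'\ell,\qquad \sg_c(x)=e^{-cx^2/2}.
\]

\begin{lemma}\label{lem:elem}
For $0<\theta<1$:
\begin{enumerate}
\item[(a)] $\ell'=-\ell M$ and $M'=1-\ell M>0$.
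\item[(b)] $0\le\ell(-x)-\ell(x)\le4x/\pi$ for $x\ge0$.
\item[(c)] $c\int x^2\sg_c\,\ell\le\frac32\int\sg_c\,\ell$ for $c\ge1$.
\item[(d)] For $c>0$, $\ \int\sg_cK'M=\int\sg_cJ$ and $\ \int\sg_cK'MM'=\frac{1+c}2\int\sg_cJ\,(1-cx^2)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $K''=-xK'$. Also, $M(x)$ and $M'(x)$ are the mean and variance of the density proportional to $\varphi(u-x)(1+\theta\sgn u)$.

(b) We have $\ell(-x)-\ell(x)=4\theta^2\varphi\sigma/(1-\theta^2\sigma^2)\le4\varphi\sigma/(1-\sigma^2)$. It suffices to show that $d(x)=1-\sigma^2-\pi\varphi\sigma/x$ is nonnegative. This function vanishes at $0$ and at $\infty$, and
\[
d'(x)=\varphi\sigma\left(\pi\,\frac{\int_0^1v^2e^{-x^2v^2/2}\,dv}{\int_0^1e^{-x^2v^2/2}\,dv}-(4-\pi)\right).
\]
The ratio decreases from $1/3$ to $0$. Thus $d$ first increases and then decreases, so $d\ge0$.

(c) The even part of $\ell$ is $\ell_e=2\theta\varphi/(1-\theta^2\sigma^2)$. By (b), $(\log\ell_e)'=-x+\ell(-x)-\ell(x)\le x/3$ for $x>0$. So $\sg_c\ell_e$ is $\sg_{c-1/3}$ times a nonincreasing function of $|x|$. Its normalized second moment is at most $(c-1/3)^{-1}\le3/(2c)$.

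(d) The first identity holds because $xK'$ is odd. By (a), $J'=-J(x+M)$ and $J''=J\big((x+M)^2-2+\ell M\big)$. Hence
\[
2JM^2=2J+xJ'+J''.
\]
Since $K'MM'=K'M-JM^2$, integration by parts gives the second identity. Positivity follows from (c), because $\sg_cJ$ is proportional to $\sg_{1+c}\ell$.
\end{proof}

We also need the law of the argument of $K$ in $\cF$. For $m>0$ and $m^2<q<1$, Gaussian conditioning shows that it is $\mathcal N(0,1/a)$ reweighted by $W$, where
\begin{equation}\label{eq:W}
W(x)=1+\theta_0\sigma(\gamma x),\qquad a=\frac{1-q}q,\qquad\gamma^2=\frac{m^2(1-q)}{q(q-m^2)},\quad\gamma>0.
\end{equation}
Note that $\gamma\ge1$ if and only if $m\ge q$.

\subsection{Comparison with the Nishimori Line}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Fix $q\in[q_*,1)$ and put $a=(1-q)/q$. We first prove
\begin{equation}\label{eq:AB}
A(q)<B(q)/q.
\end{equation}
Condition on a mark with $\theta>0$; the others contribute zero to both sides. Let $W$ be given by \eqref{eq:W} at the saddle point. There $\gamma\ge1$ by Proposition \ref{prop:saddle}, and $\theta_0\ge\theta$. Therefore
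\[
W/K=1+\rho_+-\rho_-,
\]
where $\rho_+\ge0$ is supported on $x>0$, and $0\le\rho_-\le1$ is supported on $x<0$. On the Nishimori line $\gamma=1$, and both corrections vanish.

The diffusion \eqref{eq:sde} is the Doob transform of Brownian motion by $K(h/\sqrt{1-q})$. So $X=h_q/\sqrt{1-q}$ has density proportional to $\sg_aK(1+\bar\rho_+-\bar\rho_-)$, where, for a Brownian motion started at $\mathsf B_0=0$,
\[
\bar\rho_\pm(x)=\E\Big[\rho_\pm\big(\mathsf B_{q_*}/\sqrt{1-q_*}\big)\ \Big|\ \mathsf B_q=x\sqrt{1-q}\Big].
\]
By Lemma \ref{lem:elem}(a), $A=\kappa\E(\ell M)^2(X)$ and $B=\kappa\E(\ell M)(X)$. Since $1/q=1+a$, inequality \eqref{eq:AB} will follow from
\begin{equation}\label{eq:three}
\int\sg_a(1+\bar\rho_+-\bar\rho_-)H>0,\qquad H=K'M(a+M')=(1+a)K'M-JM^2.
\end{equation}
Put $S=\int\sg_aJ>0$. We bound the three terms separately.

\emph{The Nishimori term.} Parts (d) and (c) of Lemma \ref{lem:elem} give
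\[
\int\sg_aH=\frac12\int\sg_aJ\,\big(1+3a-a(1+a)x^2\big)\ge\frac12\Big(1+\frac{3a}2\Big)S.
\]

\emph{The added mass.} We claim that $\int\sg_a\bar\rho_+H\ge0$. For $q=q_*$ this holds because $H>0$ on $x>0$. For $q>q_*$, the function $\sg_a\bar\rho_+$ is a positive mixture of functions $\sg_c(x)e^{bx}$ with $b,c>0$. As $M$ is increasing, $H$ changes sign once, from negative to positive, at some point $x_0$. Hence, by Lemma \ref{lem:elem}(d),
\[
\int\sg_c\,e^{bx}H\ge e^{bx_0}\int\sg_cH\ge0.
\]

\emph{The removed mass.} The conditional law defining $\bar\rho_-(x)$ is Gaussian, with mean a positive multiple of $x$ and variance independent of $x$. For $x>0$ this gives $\bar\rho_-(x)\le\bar\rho_-(-x)$ and $\bar\rho_-(x)+\bar\rho_-(-x)\le1$. Also $M(x)\ge M(-x)$, and $M(x)+M(-x)=\ell(x)+\ell(-x)>0$. By rearrangement,
\[
\bar\rho_-(x)M(x)+\bar\rho_-(-x)M(-x)\le\tfrac12\big(\ell(x)+\ell(-x)\big).
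\]
Since $H\le(1+a)K'M$ and $\sg_aK'$ is even, we get $\int\sg_a\bar\rho_-H\le\frac12(1+a)S$.

The integral in \eqref{eq:three} is therefore at least $aS/4>0$, which proves \eqref{eq:AB}.

Finally, differentiate \eqref{eq:pde} twice and apply It\^o's formula. This gives $\frac d{dq}\E\psi''=-\E\psi''^2$, that is, $B'=(A-B)/(1-q)$. By \eqref{eq:AB}, $B'<B/q$, so $B(q)/q$ decreases. It equals $1$ at $q_*$ by Proposition \ref{prop:saddle}. Thus $A(q)<B(q)/q\le1$.
\end{proof}

\section{Memorization in Generative Diffusion}\label{sec:memo}

In this section and the next, $g=\sgn$ and $\alpha_D>0$ is arbitrary.

\subsection{The Generating Function}

\begin{corollary}\label{cor:zeta}
For all $t>0$ and $0\le R\le t$, the limit $\zeta_{t,R}$ exists and equals $\zeta^{RS}_{t,R}$.
\end{corollary}

\begin{proof}
Let $x=\xi(z^0)+\sqrt R\,\omega$. For $s=\pm1$,
\[
e^{-(x_i-s)^2/2t}=e^{-(x_i^2+1)/2t}\cosh(x_i/t)\,(1+\theta_iy_is),\qquad y_i=\sgn x_i,\quad\theta_i=\tanh(|x_i|/t).
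\]
The magnitudes $|x_i|$ are independent of $F$ and $z^0$. Given them, the labels follow our model with $\theta_{0,i}=\tanh(|x_i|/R)\ge\theta_i$, where $\theta_{0,i}=1$ if $R=0$. Replace $|x_i|$ by $\min(|x_i|,L)$ in $\theta_i$. This changes $\log(1\pm\theta_i)$ by at most $2(|x_i|-L)_+/t$, so we can apply Theorem \ref{thm:main} and let $L\to\infty$.

In \eqref{eq:zrs}, $G_E$ depends only on $m/\sqrt{q_d}$ and $q/q_d$. With these fixed, the other term varies as $1-q_d+\log q_d$, which is maximal at $q_d=1$. So \eqref{eq:zrs} agrees with the value just obtained.
\end{proof}

Define $\Lambda(\beta)=-\zeta_{2/\beta,0}$. If $\mathcal E$ is the Hamming distance between $\xi(z)$ and $\xi(z^0)$, then $-N^{-1}\log\E_ze^{-\beta\mathcal E}\to\Lambda(\beta)$ in probability. The function $\Lambda$ is concave and analytic on $(0,\infty)$, with $\Lambda(0+)=0$. By stationarity, $\Lambda'(\beta)$ is the mean, under the law \eqref{eq:W}, of the decreasing function
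\[
x\mapsto\frac{e^{-\beta}\Phi(-x)}{\Phi(x)+e^{-\beta}\Phi(-x)}.
\]
The difference $W-K$ is odd and has the sign of $x$. Replacing $W$ by $K$ therefore increases this mean, and turns it into $1/(1+e^\beta)$. Hence
\begin{equation}\label{eq:slope}
0<\beta\Lambda'(\beta)\le\frac\beta{1+e^\beta}<0.28.
\end{equation}
In particular $\alpha_{\max}=\Lambda(\infty)$ is finite. Being analytic and not affine, $\Lambda$ is strictly concave. From now on $0<\alpha<\alpha_{\max}$.

\subsection{Onset and Collapse Times}

\begin{corollary}\label{cor:onset}
Let $t_o$ be the solution of $\Lambda(2/t_o)=\alpha$, and fix $t$. With probability tending to one:
\begin{itemize}
\item if $t>t_o$, the point $\xi^1$ carries an exponentially small fraction of $p_t^{emp}(\xi^1)$;
\item if $t<t_o$, it carries all but an exponentially small fraction, and $p_t^{emp}$ has a local maximum within distance $1$ of $\xi^1$.
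\end{itemize}
\end{corollary}

\begin{proof}
Given $F$ and $\xi^1$, the sum $\sum_{\mu\ge2}e^{-\|\xi^1-\xi^\mu\|^2/2t}$ has mean $e^{N(\alpha-\Lambda(2/t))+o(N)}$. Its terms are independent and lie in $[0,1]$, so its variance is at most its mean. The claims on the weight follow from the Chebyshev and Markov inequalities. On the unit ball around $\xi^1$, each term changes by a factor $e^{O(\sqrt N)}$. For $t<t_o$ the density is thus larger at the center than anywhere on the boundary.
\end{proof}

The collapse time of \cite{bbdm,source} solves $\mathcal I(t_c)=\alpha$. Here $\mathcal I(t)=-\frac12-\zeta_{t,t}$ is the mutual information per coordinate between $\xi$ and $\xi+\sqrt t\,\omega$. For any finitely supported $\xi$, with independent copy $\xi'$, one has \cite{ho,kt}
\[
-\E\log\E_{\xi'}e^{-\|\xi-\xi'\|^2/8t}\ \le\ I(\xi;\xi+\sqrt t\,\omega)\ \le\ -\E\log\E_{\xi'}e^{-\|\xi-\xi'\|^2/2t}.
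\]
Hence $\Lambda(1/(2t))\le\mathcal I(t)\le\Lambda(2/t)$, and $t_o/4\le t_c\le t_o$.

\section{Generalization in Generative Diffusion}\label{sec:gen}

Following \cite{source}, $t_g$ minimizes the test loss $\widetilde D(t)=-\lim N^{-1}\E\log p_t^{emp}(x)$, where $x\sim p_0$ is a fresh point. That paper observes, from numerical solutions of the RS equations, that $t_g$ lies inside the memorization phase. For the sign manifold this can now be proved, with a uniform margin.

\begin{corollary}\label{cor:gen}
Let $\beta_*$ be the unique solution of $\Lambda(\beta_*)-\beta_*\Lambda'(\beta_*)=\alpha$. Then
\[
\widetilde D(t)=\frac12\log(2\pi t)+\begin{cases}\Lambda(2/t),&t\ge2/\beta_*,\\ \alpha+2\Lambda'(\beta_*)/t,&t\le2/\beta_*.\end{cases}
\]
Its unique minimizer is $t_g=4\Lambda'(\beta_*)$, and $\ 0<t_g<t_o/4\le t_c\le t_o$.
\end{corollary}

\begin{proof}
The function $\Lambda-\beta\Lambda'$ increases strictly from $0$ to $\alpha_{\max}$, so $\beta_*$ is well defined. Let $\mathcal E_\mu$ be the Hamming distance from $x$ to $\xi^\mu$, and set $\phi_N(\beta)=N^{-1}\log\sum_\mu e^{-\beta\mathcal E_\mu}$.

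Markov's inequality gives $\phi_N(\beta)\le\alpha-\Lambda(\beta)+o(1)$ in probability. For $\beta\ge\beta_*$, monotonicity of $\ell^p$ norms gives $\phi_N(\beta)\le(\beta/\beta_*)\phi_N(\beta_*)\le-\beta\Lambda'(\beta_*)+o(1)$.

For the lower bounds, take $b<\beta_*$. Since $\Lambda$ is differentiable, the Gibbs measure at inverse temperature $b$ concentrates on $\mathcal E/N=\Lambda'(b)+o(1)$. This shell has $p_0$-measure $e^{-N(\Lambda(b)-b\Lambda'(b))+o(N)}$. By binomial concentration it contains $e^{N(\alpha-\Lambda(b)+b\Lambda'(b))+o(N)}$ training points. Taking $b=\beta$, or $b\uparrow\beta_*$, matches the upper bounds. As $\phi_N(\beta)$ is bounded, the formula for $\widetilde D$ follows.

By \eqref{eq:slope}, the first branch increases with $t$, and the minimizer $4\Lambda'(\beta_*)$ of the second branch is less than $2/\beta_*$. Finally, let $\beta_o=2/t_o<\beta_*$. Then
\[
\beta_*\Lambda'(\beta_*)=\Lambda(\beta_*)-\Lambda(\beta_o)\le0.28\log\frac{\beta_*}{\beta_o}\le\frac{0.28}e\,\frac{\beta_*}{\beta_o},
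\]
so $t_g\le0.21\,t_o$.
\end{proof}

\section{Failure of the Formula on Other Manifolds}\label{sec:other}

At $R=0$ the teacher has zero energy for every $g$. One might expect this alone to make the RS formula exact. It does not.

\begin{theorem}\label{thm:counter}
There are a piecewise constant $g:\R\to[-1,1]$ and a ratio $\alpha_D<1$ such that, at $t=4$,
\[
\limsup\frac1N\E\log\E_ze^{-\|\xi(z^0)-\xi(z)\|^2/2t}\le\zeta^{RS}_{t,0}-\frac1{200}.
\]
\end{theorem}

The activation oscillates very fast on the range of fields used by the teacher, and more slowly outside it. A student with a large norm then faces an essentially random constraint problem, whose free energy the RS formula overestimates. The proof is in Appendix \ref{app:counter}.

\section{Conclusions}

The RS theory of Gibbs learning in the perceptron gives the exact free energy and learning curve whenever the student does not underestimate the label noise. For diffusion on a sign manifold, this determines $t_o$ and $t_g$ at every latent dimension and places the optimal stopping time strictly below the collapse time. Theorem \ref{thm:counter} shows that the formula cannot hold for every activation.

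Two questions remain open. First, our stability inequality uses the scale invariance of the sign function, so it does not settle $g=\tanh$, the non-linear example plotted in \cite{source}. Second, we have proved concentration of the overlap between student and teacher, but not of the overlap between two students.

\appendix

\section{Analysis of the Saddle Point}\label{app:saddle}

We prove Proposition \ref{prop:saddle}. In addition to \eqref{eq:W}, put
\[
b=\frac{q-m^2}{m^2}=\frac a{\gamma^2},\qquad s=a+\gamma^2=\frac{1-q}{q-m^2},\qquad\lambda=\frac1{1+b}=\frac{\gamma^2}s.
\]
The pair $(\gamma,b)\in(0,\infty)^2$ is a system of coordinates, and $m^{-2}=(1+a)(1+b)$. Let $[\,\cdot\,]$ denote the average over the mark and over $x\sim\mathcal N(0,1/a)$. Gaussian integration by parts gives
\[
\partial_q\cF=\frac{q-m^2}{2(1-q)^2}(1-\cQ),\qquad\partial_m\cF=\frac m{1-q}(\cM-1),\qquad\cQ=\kappa s[W\ell^2],\qquad\cM=\frac\kappa\lambda[W'\ell].
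\]
The stationarity equations are $\cQ=\cM=1$. Write $\langle\cdot\rangle_\cQ$ and $\langle\cdot\rangle_\cM$ for $[\,\cdot\,]$ reweighted by $W\ell^2$ and by $W'\ell$, and normalized.

\subsection{Two Properties of a Solution}

At a solution, $B=\kappa[W\ell M]=-\kappa[W\ell']$. Integration by parts gives $a[xW\ell]=[W'\ell]+[W\ell']$. Hence
\[
(1+a)B=a\kappa[W\ell^2]+\kappa[W'\ell]=\frac as+\lambda=1,
\]
which is $B(q_*)=q_*$.

Next we show that, at every point,
\begin{equation}\label{eq:gamma}
\gamma<1\ \Longrightarrow\ \cQ<\cM.
\end{equation}
We have $\cQ/\cM=\gamma^2[W\ell^2]/[W'\ell]$. For $x>0$ write $\sigma=\sigma(x)$ and $\sigma_\gamma=\sigma(\gamma x)<\sigma$. The ratio of the even parts of $\gamma^2W\ell^2$ and $W'\ell$ is
\[
\frac\theta{\theta_0}\,\frac{\gamma\varphi(x)}{\varphi(\gamma x)}\,\frac{1+\theta^2\sigma^2-2\theta\theta_0\sigma\sigma_\gamma}{1-\theta^2\sigma^2}
\le\frac{\gamma\varphi(x)}{\varphi(\gamma x)}\Big(1+\frac{2\theta^2\sigma(\sigma-\sigma_\gamma)}{1-\theta^2\sigma^2}\Big)
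\le\frac{\gamma\varphi(x)}{\varphi(\gamma x)}\,\frac{1-\sigma_\gamma}{1-\sigma}<1.
\]
The first step uses $\theta\le\theta_0$. The second uses $2\theta^2\sigma/(1-\theta^2\sigma^2)\le1/(1-\sigma)$. The third holds because $y\Phi(-y)/\varphi(y)=\int_0^\infty e^{-v-v^2/2y^2}dv$ is increasing. This proves \eqref{eq:gamma}. In particular, $m\ge q$ at any solution.

\subsection{The Jacobian}

Define
\[
v=s\langle x^2\rangle_\cM,\qquad\mu=2-v,\qquad\nu=-2\langle xM\rangle_\cQ,\qquad p=-\frac\cM\cQ\,\gamma^2\langle x\ell\rangle_\cM.
\]
Integration by parts, with $\ell'=-\ell M$, gives $\langle xM\rangle_\cM=1-v$ and $a\langle x^2\rangle_\cQ=1-p+\nu$.

Let subscripts denote logarithmic derivatives, as in $\cQ_\gamma=\partial\log\cQ/\partial\log\gamma$. In the variable $y=\gamma x\sim\mathcal N(0,1/b)$,
\[
\cQ=\kappa(1+b)\gamma^2\,\E\big[(1+\theta_0\sigma(y))\,\ell(y/\gamma)^2\big],\qquad\cM=\kappa(1+b)\gamma\,\E\big[2\theta_0\varphi(y)\,\ell(y/\gamma)\big].
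\]
Differentiating and using the two identities above, we find
\[
\cQ_\gamma=2-\nu,\qquad\cQ_b=1-\lambda+\frac{p-\nu}2,\qquad\cM_\gamma=\mu,\qquad\cM_b=\frac{1+(1-\lambda)\mu}2.
\]
Pairing $x$ with $-x$ in Lemma \ref{lem:elem}(b) gives $0\le-\langle x\ell\rangle_\cM\le\frac4\pi\langle x^2\rangle_\cM$. Thus $p\ge0$, and so $\nu=a\langle x^2\rangle_\cQ+p-1>-1$. Also $xM=M^2-\ell M>-1$, so $\nu<2$. In particular $\cQ_\gamma>0$ everywhere.

Suppose that $\cM\le\cQ$. Then $s\ge1$ by \eqref{eq:gamma}, so $v\le3/2$ by Lemma \ref{lem:elem}(c). It follows that $\mu>0$ and $p\le6\lambda/\pi<2\lambda$. Hence
\begin{equation}\label{eq:nofold}
2\cQ_b<\cQ_\gamma\qquad\text{whenever }\cM\le\cQ.
\end{equation}
We also claim that
\begin{equation}\label{eq:det}
2(\cQ_\gamma\cM_b-\cQ_b\cM_\gamma)=2-p\mu-\nu(1-\lambda\mu)>0\qquad\text{whenever }\cM=\cQ.
\end{equation}
If $\lambda\mu\le1$, this follows from $p<2\lambda$ and $\nu<2$. If $\lambda\mu>1$, then $v<1$ and $p=\lambda v-\gamma^2(1-v)\le v$. In this case $p\mu\le v(2-v)\le1$ and $\nu(\lambda\mu-1)>-1$, which again gives \eqref{eq:det}.

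\subsection{Uniqueness and Global Optimality}

For fixed $b$, $\cQ$ increases from $0$ to $\infty$ with $\gamma$. So $\{\cQ=1\}$ is a smooth curve parametrized by $b\in(0,\infty)$. We have $W\le2$, $W\ge1$ on $x>0$, and $\ell\le C\varphi$. Thus $[W\ell^2]\asymp\min(1,\sqrt a)$ uniformly in $\gamma$. Since $s\ge a$, it follows that $a$ is bounded on the curve and $s\sqrt a\asymp1$ there.

As $b\to\infty$ we get $\gamma\to0$, so $\cM>1$ by \eqref{eq:gamma}. As $b\to0$ we get $a^{3/2}\asymp b$, so $m\to1$ and $\cM\le C\sqrt a\to0$. By \eqref{eq:det}, $\cM$ has positive derivative along the curve wherever it equals $1$. There is therefore exactly one solution $b_*$, and it is non-degenerate. Moreover, $\cM<1$ for $b<b_*$ and $\cM>1$ for $b>b_*$.

For $b\le b_*$, \eqref{eq:nofold} gives $d\log a/d\log b=1-2\cQ_b/\cQ_\gamma>0$ along the curve. So $m$ increases from $m_*$ to $1$ as $b$ decreases from $b_*$ to $0$. On this arc $\partial_q\cF=0$ and $\partial_m\cF<0$. Hence $\uF(m)<\cF(m_*,q_*)$ for $m>m_*$.

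Now let $0<m<m_*$. Any minimizer in $q$ is interior, since $\partial_q\cF<0$ at $q=m^2$ and $\cF\to\infty$ as $q\to1$. It lies on the curve, necessarily with $b>b_*$, so $\partial_m\cF>0$ there. Thus $\uF(m')<\uF(m)$ for $m'$ slightly below $m$. By continuity, $\uF$ is strictly increasing on $[0,m_*]$, and $\uF(m_*)\le\cF(m_*,q_*)$.

Finally, $\cF(m,q)-\cF(-m,q)=2\kappa[\theta_0\sigma(\gamma x)\log K]>0$ for $m>0$, where $\sigma(\gamma x)$ is read as $\sgn x$ if $q=m^2$. This deals with negative $m$. \qed

\section{Upper Bound on the Free Energy}\label{app:upper}

In this appendix and the next, rotate $z^0$ onto the first axis and multiply row $i$ of $F$ by $y_i$. All labels become $+1$. The first entry of each row is then distributed as $U$. The other $n=D-1$ entries form an independent standard Gaussian vector $f_i$.

\begin{lemma}\label{lem:upper}
Let $\tau_i$ be i.i.d.\ and independent of the $f_i$. Let $V(\tau,u)$ and each of its $u$-derivatives be bounded. For $0\le c<1$ put
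\[
\Psi(c)=\E_{\tau,G}\log\E_{G'}e^{V(\tau,\sqrt c\,G+\sqrt{1-c}\,G')},\qquad\Sigma(c)=\frac c{2(1-c)}+\frac12\log(1-c),
\]
with $G,G'$ independent standard Gaussians. If $dw$ is the uniform probability measure on the unit sphere of $\R^n$, then
\[
\limsup\frac1n\E\log\int e^{\sum_{i\le N}V(\tau_i,f_i\cdot w)}dw\le\kappa\Psi(c)+\Sigma(c).
\]
\end{lemma}

We use two standard results \cite[Chapters 2 and 3]{panchenko}.
\begin{enumerate}
\item[(P1)] Add $n^{3/8}\sum_{p\ge1}2^{-p}x_pH_p(w)$ to the Hamiltonian. Here the $H_p$ are independent centered Gaussian processes with covariances $(w\cdot w')^p$, and the $x_p$ are independent and uniform on $[1,2]$. Suppose the log-partition function has variance $O(n)$ uniformly in $x$. Then each Ghirlanda--Guerra identity holds up to an error whose absolute value tends to zero on average over $x$.
\item[(P2)] An overlap array satisfying all these identities is nonnegative. It is the limit in law of the overlap arrays of any finite Ruelle cascades whose one-overlap laws converge to its own.
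\end{enumerate}

\begin{proof}
Take a Poisson number of rows, with mean $kn$ for $k\in[0,\kappa]$. Add a field $\eta\sqrt n\,\mathsf h\cdot w$, with $\mathsf h$ standard Gaussian, and add the perturbation in (P1). The variance condition follows from the Efron--Stein and Gaussian Poincar\'e inequalities. Let $\mathsf f_n(k,\eta,x)$ be $1/n$ times the expected log-partition function. With $\langle\cdot\rangle$ the Gibbs average and $(\tau,f)$ a fresh row,
\[
\partial_k\mathsf f_n=\E\log\langle e^{V(\tau,f\cdot w)}\rangle,\qquad\partial_\eta\mathsf f_n=\eta\big(1-\E\langle w^1\cdot w^2\rangle\big).
\]
The functions $\mathsf f_n$ are uniformly Lipschitz and are convex in $\eta$. Poissonization and the perturbation change them by $o(1)$. Pass to a subsequence realizing the limit superior, along which $\mathsf f_n\to\mathsf f(k,\eta)$ locally uniformly, and uniformly in $x$.

\emph{Step 1: adding a row.} We claim that, at any fixed $(k,\eta)$,
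\begin{equation}\label{eq:cav}
\liminf_n\inf_x\E\langle w^1\cdot w^2\rangle\ge c\quad\Longrightarrow\quad\limsup_n\E_x\partial_k\mathsf f_n\le\Psi(c).
\end{equation}
Suppose not. By (P1), we can choose a subsequence and parameters $x^{(n)}$ along which $\partial_k\mathsf f_n$ has a limit above $\Psi(c)$, and the overlap array converges to one satisfying all the identities. Approximating the logarithm by polynomials shows that $\E\log\langle e^V\rangle$ is continuous in the law of the array. Also $\Psi$ is continuous and nonincreasing on $[0,1]$. By (P2), it suffices to prove $\E\log\langle e^V\rangle\le\Psi(\bar c)$ for a cascade whose overlap takes values $c_0<\dots<c_r$, with probabilities $\pi_j$ and mean $\bar c$.

For a cascade this quantity is $\E_\tau\Xi(0,0)$, where $\Xi$ solves the Parisi equation
\[
\partial_q\Xi+\tfrac12\big(\Xi''+\chi(q)\Xi'^2\big)=0,\qquad\Xi(1,\cdot)=V(\tau,\cdot),\qquad\chi(q)=\sum_{j:\,c_j\le q}\pi_j.
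\]
Linearizing the equation shows that the derivative in $c_j$ is $-\frac12\pi_j\E\,\Xi'(c_j,Y_{c_j})^2$, where $dY=\chi\,\Xi'dq+d\mathsf B$ and $Y_0=0$. The process $\Xi'(q,Y_q)$ is a martingale, so these second moments increase with $j$. Move all the atoms linearly from $\bar c$ to their positions $c_j$. Since $\sum_j\pi_j(c_j-\bar c)=0$, Chebyshev's sum inequality shows that the value does not increase along this path. It starts at $\Psi(\bar c)$. This proves \eqref{eq:cav}.

\emph{Step 2: the contact point.} Fix $c'\in(c,1)$ and $\delta>0$. On $[0,\kappa]\times[\delta,\infty)$, the function
\[
\mathsf f(k,\eta)-\tfrac12(1-c')\eta^2-k(\Psi(c)+\delta)
\]
attains its maximum at some $(k_0,\eta_0)$. For small $\epsilon>0$, maximality gives
\[
\epsilon^{-1}\big(\mathsf f(k,\eta_0+\epsilon)-\mathsf f(k,\eta_0)\big)<\eta_0(1-c)
\]
at $k=k_0$, and hence for all $k$ near $k_0$. By convexity in $\eta$, the hypothesis of \eqref{eq:cav} holds at these points $(k,\eta_0)$. If $k_0>0$, Fatou's lemma then gives $\mathsf f(k_0,\eta_0)-\mathsf f(k,\eta_0)\le(k_0-k)\Psi(c)$ for $k$ slightly below $k_0$. This contradicts maximality, so $k_0=0$.

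With no rows, $\mathsf f(0,\eta)=\max_{|y|<1}\{\eta y+\frac12\log(1-y^2)\}$. Hence $\sup_\eta\{\mathsf f(0,\eta)-\frac12(1-c')\eta^2\}=\Sigma(c')$. We conclude that
\[
\mathsf f(\kappa,\delta)\le\kappa(\Psi(c)+\delta)+\Sigma(c')+\delta^2/2.
\]
Let $\delta\downarrow0$ and $c'\downarrow c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write the direction of the student as $(m,\sqrt{1-m^2}\,w)$. The density of $m$ is at most $C\sqrt D(1-m^2)^{(D-3)/2}$. The potential is bounded, so small neighborhoods of $m=\pm1$ are negligible.

Fix $m\in(-1,1)$ and a minimizer $q=m^2+(1-m^2)c$ of $\cF(m,\cdot)$. Let $\sgn_\delta:\R\to[-1,1]$ be a smooth majorant of $\sgn$ that agrees with it outside $[-\delta,0]$. Apply Lemma \ref{lem:upper} with $\tau=(U,\theta)$ and
\[
V(\tau,u)=\log\big(1+\theta\sgn_\delta(mU+\sqrt{1-m^2}\,u)\big).
\]
As $\delta\to0$, the quantity $\kappa\Psi(c)+\Sigma(c)+\frac12\log(1-m^2)$ tends to $\cF(m,q)$. By bounded differences, the bound also holds in probability. On the event $\|F\|_{op}\le C\sqrt D$, whose probability tends to one, the smoothed Hamiltonian divided by $D$ is uniformly Lipschitz in the direction of the student. So the bound extends, with arbitrarily small loss, to an interval around $m$. Finitely many such intervals cover the rest of $I$.
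\end{proof}

\section{Lower Bound on the Free Energy}\label{app:lower}

We prove Proposition \ref{prop:lower} by constructing a trial measure $\nu$ in the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
\log Z\ge\E_{z\sim\nu}\sum_i\log(1+\theta_i\sgn u_i(z))-D_{KL}\big(\nu\,\|\,\mathcal N(0,I_D)\big).
\end{equation}
Write $\Delta=1-q_*$ and $r^2=q_*-m_*^2$. Let $\mathsf X$ be the $N\times n$ matrix with rows $f_i/\sqrt n$.

\subsection{State Evolution}

We use the state evolution theorem \cite{bayati,jm}, in its form with memory \cite{cmw}. Give the rows and columns i.i.d.\ labels with all moments finite, independent of $\mathsf X$. For finitely many steps, form $a^k\in\R^n$ by applying a Lipschitz function coordinatewise to $H^0,\dots,H^{k-1}$ and the column labels. Form $b^k\in\R^N$ in the same way from $G^0,\dots,G^k$ and the row labels. Here
\[
G^k=\mathsf Xa^k-\sum_{l<k}\E\Big[\frac{\partial a^k}{\partial H^l}\Big]b^l,\qquad H^k=\mathsf X^\top b^k-\kappa\sum_{l\le k}\E\Big[\frac{\partial b^k}{\partial G^l}\Big]a^l,
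\]
and expectations refer to the following scalar limit. The empirical laws of the coordinates, together with their labels, converge in probability in the Wasserstein-2 distance. In the limit, $(G^k)$ and $(H^k)$ are centered Gaussian vectors independent of the labels, with
\[
\E G^kG^l=\E a^ka^l,\qquad\E H^kH^l=\kappa\,\E b^kb^l.
\]
The normalized norms of the iterates have bounded moments, so their expected normalized inner products converge too. Our row labels are $(U,\theta)$. Our column labels are independent standard Gaussians $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_{L+1}$.

\subsection{The Trial Measure}

\emph{First stage.} Set $a^0=r\varepsilon_0$, $\ b^k=\Delta\psi'(q_*,m_*U+G^k)$ and $a^{k+1}=H^k$. The equation $\cQ=1$ reads $\kappa\Delta^2\E\psi'(q_*,h_{q_*})^2=r^2$. So every $G^k$ has variance $r^2$.

The covariances $c_k=\E G^kG^{k+1}$ satisfy $c_0=0$ and $c_{k+1}=\mathcal C(c_k)$. Here $\mathcal C(c)$ is $\kappa\E b^kb^{k+1}$ evaluated at covariance $c$. By the Hermite expansion, $\mathcal C$ is nonnegative, increasing and convex on $[0,r^2]$. Also $\mathcal C(r^2)=r^2$ and $\mathcal C'(r^2)=A(q_*)<1$. Hence $c_k\to r^2$. Stop at a large $k$, and set $h^0=m_*U+G^k$.

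\emph{Second stage.} Fix $\bar q\in(q_*,1)$ and a grid $q_j=q_*+j\delta$ with $q_L=\bar q$. Continue the same iteration, now writing $\hat a_j,\hat G_j,\hat b_j,\hat H_j$ for the iterates. Let $T$ be truncation to $[-1,1]$. Start with $A_0=0$ and $\hat a_1=\sqrt\delta\,\varepsilon_1$, and put
\begin{align*}
h^j&=h^{j-1}+\delta\,\psi'(q_{j-1},h^{j-1})+\hat G_j,\\
\hat b_j&=(1-q_{j-1})\,\psi''(q_{j-1},h^{j-1})\,T(\hat G_j),\qquad A_j=\kappa\,\E\hat b_j^2/\delta,\\
\hat a_{j+1}&=\hat H_j+\sqrt{\delta(1-A_j)}\,\varepsilon_{j+1}\quad(j<L),\qquad\hat a_{L+1}=\sqrt{1-\bar q}\,\varepsilon_{L+1}.
\end{align*}
These maps are Lipschitz, because all derivatives of $\psi$ are bounded for $q\le\bar q$.

We check by induction that, for $j\le L$, $\hat G_j$ has law $\mathcal N(0,\delta)$ and is independent of all earlier row variables. If this holds for $j$, then $\hat b_j$ is orthogonal to all earlier $b$'s, since $T$ is odd. Thus $\hat H_j$ is independent of all earlier $H$'s. So $\hat a_{j+1}$ has variance $\delta$ and is orthogonal to all earlier $a$'s, which is the claim for $j+1$.

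It follows that $(h^j)$ is the Euler scheme for \eqref{eq:sde}. Hence $A_j-A(q_{j-1})\to0$ uniformly over $j\ge1$ as $\delta\to0$. By Proposition \ref{prop:stab}, the square roots above are real for small $\delta$.

Let $w_j=a^k+\hat a_1+\dots+\hat a_j$ and $w=w_{L+1}$. Let $z=(z_1,w)$, where $z_1\sim\mathcal N(m_*\sqrt D,1)$ is independent. We take $\nu$ to be the law of $z$ given the disorder and $\varepsilon_0$. Below, we send $D\to\infty$, then $k\to\infty$, then $\delta\to0$, and last $\bar q\to1$.

\subsection{Entropic Term}

All entropies here are conditional on the disorder and on $\varepsilon_0$. Let $\operatorname{Ent}$ denote differential entropy minus $\frac n2\log(2\pi e)$. Given $\varepsilon_1,\dots,\varepsilon_L$, the vector $w$ is Gaussian with covariance $(1-\bar q)I$. The chain rule gives
\[
\operatorname{Ent}(w)=\frac n2\log(1-\bar q)+\sum_{j=1}^LI(w;\varepsilon_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}).
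\]
The conditioning in the $j$-th term determines $w_{j-1}$. Gaussians maximize entropy at a given second moment. So for any constant $c$, this term is at least
\[
-\frac n2\log\Big(\frac1n\E\|\varepsilon_j-c(w-w_{j-1})\|^2\Big).
\]
In the scalar limit, $w-w_{j-1}$ has variance $1-q_{j-1}$, and its covariance with $\varepsilon_j$ is $\sqrt{\delta(1-A_{j-1})}$. Optimizing $c$ bounds the term below by $\frac n2\,\delta(1-A_{j-1})/(1-q_{j-1})-o(n)$.

Since $\E\|z\|^2/D\to1$, we have $-\E D_{KL}(\nu\|\mathcal N(0,I_D))=\operatorname{Ent}(w)+o(D)$. After division by $D$ and the first three limits, this is at least
\begin{equation}\label{eq:entropy}
\frac12\log(1-\bar q)+\frac12\int_{q_*}^{\bar q}\frac{1-A(q)}{1-q}\,dq=\frac12\log\Delta-\frac12\int_{q_*}^{\bar q}\frac{A(q)}{1-q}\,dq.
\end{equation}

\subsection{Energetic Term}

Up to an error of vanishing normalized norm,
\[
u(z)=m_*U+\mathsf Xw=h^0+b^{k-1}+\sum_{j\le L+1}\hat G_j+\sum_{j<L}\hat b_j.
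\]
In the scalar limit, $b^{k-1}-\Delta\psi'(q_*,h^0)\to0$ in $L^2$ as $k\to\infty$. By \eqref{eq:pde}, $d\psi'(q,h_q)=\psi''d\mathsf B$. So as $\delta\to0$, the last sum converges to
\[
\int_{q_*}^{\bar q}(1-q)\,d\psi'=(1-\bar q)\psi'(\bar q,h_{\bar q})-\Delta\psi'(q_*,h_{q_*})+\int_{q_*}^{\bar q}\psi'\,dq.
\]
The limiting field is therefore $h_{\bar q}+(1-\bar q)\psi'(\bar q,h_{\bar q})+\sqrt{1-\bar q}\,G'$, with $G'$ an independent standard Gaussian.

The process $h$ is a Doob transform by a function bounded above and below. It has a limit $h_1$, whose law has no atom at zero. Since $(1-q)|\psi'|\le C\sqrt{1-q}$, the field tends to $h_1$ as $\bar q\to1$. The expected first term of \eqref{eq:gibbs}, divided by $D$, thus tends to $\kappa\E\log(1+\theta\sgn h_1)$.

It\^o's formula gives $d\psi=\frac12\psi'^2dq+\psi'd\mathsf B$, and the It\^o isometry gives
\[
\kappa\,\E\psi'(q,h_q)^2=\frac{r^2}{\Delta^2}+\int_{q_*}^q\frac{A(q')}{(1-q')^2}\,dq'.
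\]
Integrating over $q$,
\begin{equation}\label{eq:energy}
\kappa\,\E\log(1+\theta\sgn h_1)=\kappa\,\E\psi(q_*,h_{q_*})+\frac{r^2}{2\Delta}+\frac12\int_{q_*}^1\frac{A(q)}{1-q}\,dq.
\end{equation}
The left side is finite, so the integral is finite. When we add \eqref{eq:entropy} and \eqref{eq:energy} and let $\bar q\to1$, the integrals cancel. What remains is $\cF(m_*,q_*)$. \qed

\section{Construction of the Counterexample}\label{app:counter}

We prove Theorem \ref{thm:counter}. Let $\sq(u)=\sgn\sin u$, and define
\[
g(u)=\sq(\Omega u)\ \text{ for }|u|\le L,\qquad g(u)=\tfrac12\sq(\kappa u)\ \text{ for }|u|>L.
\]
Here $o(1)$ refers to the successive limits $D\to\infty$, $\Omega\to\infty$, $\kappa\to\infty$, $L\to\infty$. At $t=4$, each row has log-weight in $[-\frac12,0]$. If $u$ is Gaussian with standard deviation $\varsigma$ and $I$ is an interval, integration by parts gives
\begin{equation}\label{eq:osc}
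|\E\,\sq(cu)\mathbf 1_I(u)|\le C/(c\varsigma)\qquad(c>0).
\end{equation}

\subsection{The Replica-Symmetric Value}

Take $m=0$ and $q_d=L^4$ in \eqref{eq:zrs}. If $q_d-q<\kappa^{-3/2}$, the entropic term tends to $+\infty$ with $\kappa$, uniformly in $q$.

Otherwise, the entropic term is at least $(1-q_d+\log q_d)/(2\kappa)=-o(1)$. Except with probability $O(1/L)$, the teacher's field lies in $[-L,L]$ and the student's field lies outside it. The log-weight is then $-\frac5{32}\pm\frac18$. By \eqref{eq:osc}, the two signs are equally likely under $\E_u$, up to $O(\kappa^{-1/4})$. Hence
\[
\zeta^{RS}_{4,0}\ge-\tfrac5{32}+\log\cosh\tfrac18-o(1).
\]

\subsection{The True Value}

Condition on $z^0$ with $\|z^0\|^2/D\to1$. Let $z^\perp$ be the component of $z$ orthogonal to $z^0$, and set
\[
\mathcal S=\{z:\ \|z\|^2\le10N,\ \|z^\perp\|^2\ge D/\Omega\}.
\]
For large $\kappa$ and $\Omega$, the complement has prior mass at most $2e^{-N}$ and can be ignored. Put $y_i=\sq(\Omega u_i(z^0))$ and $u_i=u_i(z)$. Only $o(1)N$ rows have $|u_i(z^0)|>L$. So, uniformly in $z$, the total log-weight is $-\frac5{32}N+\sum_i(X_i+Y_i)+o(1)N$, where
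\[
X_i=\mathbf 1_{|u_i|\le L}\Big(\frac14y_i\sq(\Omega u_i)-\frac3{32}\Big),\qquad Y_i=\frac18\,\mathbf 1_{|u_i|>L}\,y_i\sq(\kappa u_i).
\]

For $X_i$, condition on $u_i(z^0)$ and use \eqref{eq:osc}. Since $e^{-3/32}\cosh\frac14<1$, we get $\E e^{X_i}\le1+o(1)$ uniformly on $\mathcal S$. By Markov's inequality, $\E_z[\mathbf 1_{\mathcal S}\,e^{\sum_iX_i}]\le e^{o(1)N}$ with high probability.

For $Y_i$, first discard the rows with $|u_i|>\kappa$. With high probability $\|F\|_{op}^2\le5N$, so there are at most $50N/\kappa$ such rows for every $z\in\mathcal S$. Conditioning on $u_i$ and using \eqref{eq:osc} shows that the truncated $Y_i$ has mean $O(\sqrt{\kappa/\Omega})$. The vector of truncated values is constant on each face of an arrangement of $O(N\kappa^2)$ hyperplanes in $\R^D$. So it takes at most $(C\kappa^3)^D$ values as $z$ varies. By symmetrization and Hoeffding's inequality, its average deviates from its mean by $O(\sqrt{\log\kappa/\kappa})$, uniformly in $z$ and with high probability. Thus $\sup_{\mathcal S}\sum_iY_i\le o(1)N$.

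The normalized log-partition function is bounded, so its expectation is at most $-\frac5{32}+o(1)$. Since $\log\cosh\frac18>0.007$, the theorem follows by taking $L$, then $\kappa$, then $\Omega$ large enough. \qed

\end{document}
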